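# Private Federated Multiclass Classification under Client-Specific Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sites that jointly train a fault classifier rarely label their data with the same care. We study large-margin linear classification when every client has its own feature distribution, its own unknown mislabeling rates, and far too few records to learn alone. Pooling such data produces Massart noise, under which efficient statistical query learners cannot recover the true classifier. We show that keeping the records grouped by client overcomes this obstacle, even when every message is differentially private. For any number of classes, a polynomial-time algorithm reaches error $\widetilde O(1/N)$ against the true labels with $N$ records per client, and the exponent of $N$ is optimal. For uniform label flips and any fixed number $K\ge3$ of classes, two records per client give arbitrarily small error. For two classes with uniform flip rates at most $\eta$, we determine the limit exactly. For every $N\ge2$, the best error attainable with polynomially many private clients is $\min\{1/2,\ 2/(1+\mathcal T_N(2/\eta-3))\}$, where $\mathcal T_N$ is the Chebyshev polynomial. The learned classifiers also carry Wasserstein robustness guarantees.

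## 1 Introduction

An equipment manufacturer may serve thousands of sites, each of which has recorded only a few faults. The sites operate under different conditions, will not disclose their records, and employ technicians who mislabel faults at different rates. The manufacturer needs a classifier that predicts the fault that actually occurred.

Hernandez et al. (2026) address this setting by combining federated learning, differential privacy (DP), and Wasserstein distributionally robust optimization. They name inconsistent labeling across sites as a central difficulty and test their method on randomly flipped labels. Their convergence theorem, however, concerns a surrogate objective evaluated on the observed labels. It leaves open whether a private federation can recover the true classifier, and how much data each site must hold to do so.

Existing theory covers two extremes. When many examples share a noise rate, halfspaces can be learned efficiently (Blum et al., 1998). The noise rate may also vary over a fixed partition of the data (Decatur, 1997), and a known invertible multiclass noise matrix can be undone (Patrini et al., 2017). However, a site learning alone with margin $\gamma$ in dimension $P$ needs $\Omega(\min\{P,\gamma^{-2}\})$ records.

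At the other extreme, one can pool the records and treat the noise as instance-dependent, or Massart, noise. The true classifier is then statistically recoverable (Massart and Nédélec, 2006). Efficient distribution-free algorithms guarantee only an observed error equal to the largest noise rate (Diakonikolas et al., 2019; Chen et al., 2020; Chandrasekaran et al., 2024), and this is optimal for statistical query algorithms (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022). Multiclass noise brings further hardness (Diakonikolas et al., 2025). Recent robust multiclass algorithms place assumptions on the feature distribution (Adhikari and Zeng, 2026; Diakonikolas et al., 2026).

Federated data lie between these extremes, because a few records are known to share a noise mechanism. Crowdsourcing methods exploit similar structure through repeated labels (Dawid and Skene, 1979) or random assignment of items to annotators (Khetan et al., 2018). Neither is available here. Hanashiro et al. (2026) study the sample complexity of learning from several noisy sources, and Aliakbarpour et al. (2024) study that of learning from very small tasks. Peng et al. (2026) estimate client-specific noise with auxiliary models. To our knowledge, no earlier polynomial-time algorithm recovers a linear classifier from small clients with arbitrary features and unknown noise rates, even without privacy.

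The difficulty is circular. A client cannot estimate its noise without a good classifier, and the server cannot correct for noise that has not been estimated. We resolve this by letting each client attribute disagreements with the current model to noise. This overestimates the noise, and for suitably designed updates the overestimate itself pushes the model toward the true classifier.

**Contributions.** We determine how the number $N$ of records per client governs the attainable error.

1. For general client-specific rates and any number $K$ of classes, we give a private polynomial-time algorithm with error $\widetilde O(1/N)$. The required $N$ is independent of the dimension and polylogarithmic in the inverse margin.
2. For uniform flips and fixed $K\ge3$, we show that $N=2$ suffices for arbitrarily small error.
3. For uniform flips at rates up to $\eta$, $K=2$ and $N\ge2$, we come arbitrarily close to the error
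$$
\mathcal E_N(\eta):=\frac{2}{1+\mathcal T_N(2/\eta-3)},\qquad\text{where }\mathcal T_N(\cos\vartheta)=\cos N\vartheta. \tag{1}
$$
4. We prove that the exponent in the first result and the value (1), when below $1/2$, are optimal. The lower bounds hold for private protocols with any amount of interaction and for statistical query algorithms.

For example, with two classes and flip rates up to $15\%$, one record per client leaves a worst-case error of at least $17.6\%$. The optimal error is about $0.94\%$ with two records and $0.046\%$ with three.

Section 2 describes the model, and Section 3 constructs the client updates. Section 4 gives the training algorithm, whose privacy and convergence are analyzed in Sections 5 and 6. Section 7 contains the lower bounds, and Section 8 concludes.

## 2 Problem Setup and Preliminaries

### 2.1 Problem Setup

There are $G$ clients, drawn independently from an arbitrary population. Client $g$ has a feature distribution $\mathbb P_g$ on the Euclidean unit ball of $\mathbb R^P$ and a noise vector $b_g\in\mathbb R^K$. The two may be correlated, and both are unknown even to the client. Its dataset $S_g$ consists of $N$ independent records $(x_n,y_n)$.

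Let $v_j$ be the one-hot vector of class $j$. Let $\mathcal M$ be the set of $K\times P$ matrices whose rows have Euclidean norm at most one. The parameters $\gamma\in(0,1]$ and $\eta\in(0,1/K)$ below are known.

**Assumption 1 (Margin).** There is $M^\star\in\mathcal M$ such that every feature vector $x$ of every client has a true class $k(x)$ with $(M^\star x)_{k(x)}\ge (M^\star x)_j+2\gamma$ for all $j\ne k(x)$.

**Assumption 2 (Client-specific noise).** We have $b_g\in[0,\eta]^K$ and
$$
\Pr[y=j\mid x]=\beta_g\mathbf 1\{j=k(x)\}+b_{g,j},\qquad \beta_g:=1-\sum_j b_{g,j}\ \ge\ \beta_0:=1-K\eta. \tag{2}
$$

Thus $b_{g,j}$ is the rate at which client $g$ falsely reports class $j$, and it may be anything up to the cap $\eta$ below chance level. For $K=2$, the model includes every confusion matrix with flip rates at most $\eta<1/2$. We call the noise *uniform* if the entries of each $b_g$ are equal. Uniform noise still varies arbitrarily from client to client.

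### 2.2 Distributionally Robust Learning

A matrix $M$ predicts $h_{M,\theta}(x)=\arg\max_j(Mx+\theta)_j$, with ties broken by a fixed rule. The offset $\theta$ is uniform on $[0,\gamma]^K$. Errors are always measured against the true class:
$$
e_g(M,\theta):=\Pr_{x\sim\mathbb P_g}[h_{M,\theta}(x)\ne k(x)],\qquad \operatorname{err}(M):=\mathbb E_{g,\theta}\,e_g(M,\theta).
$$

Following Hernandez et al. (2026), we model deployment shift by one type-1 Wasserstein ball per client, with transportation cost $\|x-x'\|_2+\kappa\mathbf 1\{y\ne y'\}$. Let $\mathcal A_g$ be the ball of radius $r$ around the law of $(x,k(x))$ at client $g$, and set
$$
\operatorname{err}_r(M):=\mathbb E_g\sup_{\mathbb Q\in\mathcal A_g}\ \Pr_{(x,y)\sim\mathbb Q,\ \theta}[h_{M,\theta}(x)\ne y].
$$
The random offset makes this quantity easy to control.

**Lemma 1 (Robustness).** Every $M\in\mathcal M$ satisfies $\operatorname{err}_r(M)\le\operatorname{err}(M)+r\max\{2/\gamma,1/\kappa\}$.

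*Proof.* See Appendix A.1. ∎

### 2.3 Differential Privacy

The server is not trusted. Parties use independent randomness, and each message depends only on the sender's data, its randomness, and earlier messages. The *transcript* consists of all messages and the final output.

**Definition 1 (Differential privacy; Dwork and Roth, 2014).** A protocol is $(\epsilon,\delta)$-DP if its transcripts $\tau,\tau'$ on any two inputs differing in one record satisfy $\Pr[\tau\in E]\le e^\epsilon\Pr[\tau'\in E]+\delta$ for every event $E$.

## 3 Federated Noise-Correcting Formulation

We ask each client for a direction that points toward $M^\star$ whenever the current model is inaccurate on its data. This direction need not be the gradient of a loss.

**Definition 2 (Client update).** A map $U(M,\theta,S)\in\mathbb R^{K\times P}$ has *norm bound* $B$ and *floor* $F$ if the following hold for all $M\in\mathcal M$ and $\theta\in[0,\gamma]^K$. On every dataset, $\|U\|_F\le B$. For every client allowed by the noise model,
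$$
\mathbb E_{S_g}\big\langle M^\star-M,\ U(M,\theta,S_g)\big\rangle_F\ \ge\ e_g(M,\theta)-F. \tag{3}
$$

Throughout this section, $s_n=Mx_n+\theta$ is the score vector of record $n$, and $h_n=h_{M,\theta}(x_n)$.

We begin with general noise. Fix $\alpha\in(0,1)$ and put
$$
a_0=\frac{\beta_0\gamma\alpha}{8},\qquad m=\Big\lceil\frac{4K^2}{\beta_0^2}\ln\frac{3K}{a_0}\Big\rceil,\qquad a_{nj}=a_0+s_{n,h_n}-s_{n,j}.
$$
For each class $j$ separately, the client groups its records by the value of $\lfloor\log_2(a_{nj}/a_0)\rfloor$. While some nonempty group has fewer than $m$ records, it discards those records from all groups. Let $I$ be the set of retained records, and let $I_{nj}$ be the group of record $n\in I$ for class $j$. The client computes
$$
\widehat b_{nj}=\min\Bigg\{\frac{\sum_{i\in I_{nj}}a_{ij}\mathbf 1\{y_i=j\}}{\sum_{i\in I_{nj}}a_{ij}},\ \ \eta+\frac{\beta_0}{2K}\Bigg\}
$$
and
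$$
U=\frac{2}{\beta_0\gamma N}\sum_{n\in I}\sum_{j=1}^K\big(\mathbf 1\{y_n=j\}-\widehat b_{nj}\big)(v_j-v_{h_n})x_n^\top. \tag{4}
$$

**Proposition 1 (General noise).** If $N\ge 2Km\lceil\log_2(4/a_0)\rceil/\alpha$, then (4) has floor $\alpha$ and norm bound $3/(\beta_0\gamma)$.

*Proof.* See Appendix A.2. ∎

Estimating a noise rate to within the margin would take about $\gamma^{-2}$ records. The proof needs only that $\widehat b_{nj}$ has almost no downward bias, which takes logarithmically many.

For uniform noise and $K\ge3$, we use two records and compare them only when their scores are close. With class indices taken modulo $K$, define
$$
q_j=\big(\mathbf 1\{y_1=j\}-\mathbf 1\{y_1=j+1\}\big)\big(\mathbf 1\{y_2=j\}-\mathbf 1\{y_2=j+2\}\big).
$$
Put $H=\lceil4/\gamma\rceil^K$ and
$$
U=\frac{H\,\mathbf 1\{\|s_1-s_2\|_\infty\le\gamma/2\}}{\alpha\beta_0^2\gamma}\Big[\frac9\gamma(v_{y_1}-v_{y_2})(x_1-x_2)^\top+\sum_jq_j(v_j-v_{h_1})x_1^\top\Big]. \tag{5}
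$$

**Proposition 2 (Uniform noise, at least three classes).** For uniform noise, $K\ge3$ and $N\ge2$, the update (5) has floor $\alpha$ and norm bound $30H/(\alpha\beta_0^2\gamma^2)$.

*Proof.* See Appendix A.3. ∎

If the true classes of the two records differ, the first term makes progress. If they agree, $q_j$ identifies the common class in expectation. This step needs three distinct labels, so it is unavailable to a binary subproblem.

For $K=2$, code classes $1$ and $2$ as $+1$ and $-1$, and let $z_n=y_nh_n$. Define
$$
R(c)=\frac{\mathcal E_N(\eta)}{2}\Big(1-\mathcal T_N\Big(\frac{1-\eta-c}{\eta}\Big)\Big).
$$
Obtain $\widetilde R(z_1,\dots,z_N)$ from $R$ by replacing each power $c^i$ with the average of all products of $i$ distinct variables $z_n$. Put $L=N(6/\eta)^N$, $\Lambda=2L+(4L+2)/(\beta_0\gamma)$, and
$$
U=\frac{h_1\big(\Lambda(z_1-z_2)+\widetilde R(z_1,\dots,z_N)\big)}{|s_{1,1}-s_{1,2}|+\gamma}\,(v_1-v_2)x_1^\top. \tag{6}
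$$
The denominator is the inverse-margin weight of Chandrasekaran et al. (2024). The numerator uses the client's other records in place of their fixed bound on the noise rate.

**Proposition 3 (Uniform noise, two classes).** For uniform noise, $K=2$ and $N\ge2$, the update (6) has floor $\mathcal E_N(\eta)$ and norm bound $25L/(\beta_0\gamma^2)$.

*Proof.* See Appendix A.4. ∎

## 4 DP Federated Algorithm

Any of the three updates can be used in the following procedure. Each client sends a single message, and the server never receives a noise estimate.

> **Algorithm 1: DP-Fed Noise Correction**
>
> **Parameters:** an update $U$ with norm bound $B$, a number of rounds $T$ dividing $G$, a step size $\nu$, and a noise level $\sigma$.
>
> **Initialize:** $M^{(1)}=0$. Split the clients into $T$ equal cohorts.
>
> **For** $t=1,\dots,T$:
> 1. **Client update.** Each client $g$ in cohort $t$ draws an offset $\theta_g$ and sends $\widetilde U_g=U(M^{(t)},\theta_g,S_g)+\xi_g$, where $\xi_g$ has independent $\mathcal N(0,\sigma^2)$ entries.
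> 2. **Server update.** Let $\overline U^{(t)}$ be the average message. Set $M^{(t+1)}$ to the Euclidean projection of $M^{(t)}+\nu\overline U^{(t)}$ onto $\mathcal M$.
>
> **Output:** $\widehat M$, chosen uniformly from $M^{(1)},\dots,M^{(T)}$.

## 5 Differential Privacy Guarantees

The norm bounds hold for all datasets, so privacy does not rely on Assumptions 1 and 2.

**Theorem 1 (Privacy).** Let $\epsilon,\delta\in(0,1)$ and $\sigma=2B\sqrt{2\ln(2/\delta)}/\epsilon$. Then Algorithm 1 is $(\epsilon,\delta)$-DP. This remains true if an entire client dataset is replaced.

*Proof.* Given the earlier messages and $\theta_g$, the update has $\ell_2$-sensitivity at most $2B$. Gaussian noise gives $(\epsilon,\delta)$-DP when its standard deviation exceeds the sensitivity times $\sqrt{2\ln(1.25/\delta)}/\epsilon$ (Dwork and Roth, 2014, Theorem 3.22). The dataset is never used again, so the rest of the transcript is post-processing. ∎

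## 6 Convergence Analysis

Inequality (3) turns the regret bound for projected gradient steps (Zinkevich, 2003) into a bound on the true classification error.

**Theorem 2 (Convergence bound).** Suppose $U$ has floor $F$ and norm bound $B$. Take $\sigma$ as in Theorem 1, and let $V^2=B^2+KP\sigma^2T/G$ and $\nu=\sqrt{K/T}/V$. Then, for every $r\ge0$,
$$
\mathbb E\operatorname{err}_r(\widehat M)\le F+B\sqrt{\frac KT+\frac{8K^2P\ln(2/\delta)}{G\epsilon^2}}+r\max\Big\{\frac2\gamma,\frac1\kappa\Big\}. \tag{7}
$$
In particular, $T=O(KB^2/\alpha^2)$ rounds and $G=O(K^2PB^2\ln(2/\delta)/(\alpha\epsilon)^2)$ clients give the following guarantees.

| Noise | Classes | Records per client | Bound on $\mathbb E\operatorname{err}(\widehat M)$ | $B$ |
|---|---|---|---|---|
| General | $K\ge2$ | $O\big(\frac{K^3}{\beta_0^2\alpha}\log^2\frac{K}{\beta_0\gamma\alpha}\big)$ | $2\alpha$ | $3/(\beta_0\gamma)$ |
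| Uniform | $K\ge3$ | $2$ | $2\alpha$ | $30\lceil4/\gamma\rceil^K/(\alpha\beta_0^2\gamma^2)$ |
| Uniform | $K=2$ | any $N\ge2$ | $\mathcal E_N(\eta)+\alpha$ | $25N(6/\eta)^N/(\beta_0\gamma^2)$ |

*Proof.* See Appendix A.5. ∎

In the first row, the running time and the number of clients are polynomial in all parameters. In the second, they are polynomial for each fixed $K$. In the third, for fixed $\eta$, taking $N=O(\log(1/\alpha))$ gives error $2\alpha$ with polynomial resources.

## 7 Lower Bounds

A *learner of size $Q$* is either of the following.

- A $(1,Q^{-2})$-DP protocol with at most $Q$ clients. It may use any finite number of rounds, revisit clients, and perform unlimited computation.
- A statistical query algorithm (Kearns, 1998) making at most $Q$ adaptive queries. A query is any $[-1,1]$-valued function of an entire client dataset. The answer may be any number within $1/Q$ of its population mean.

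The learner may output any classifier, linear or not.

**Theorem 3 (Optimality).** Fix $K\ge2$, $\eta\in(0,1/K)$, $C\ge1$ and $c>0$.

(a) Let $K=2$ and fix $N\ge1$. There are pairs $(P,\gamma)$, with $P$ arbitrarily large, such that every learner of size $(P/\gamma)^C$ has expected error at least $\min\{1/2,\mathcal E_N(\eta)\}-c$ on some population with uniform noise.

(b) There are triples $(N,P,\gamma)$, with $N$ arbitrarily large and $P/\gamma\le N$, such that every learner of size $N^C$ has expected error at least $N^{-1-c}$ on some population with general noise.

*Proof.* See Appendix A.6. ∎

Random guessing has error $1/2$ for two classes. Theorems 2 and 3(a) therefore identify $\min\{1/2,\mathcal E_N(\eta)\}$ as the exact limit for learners of polynomial size, for every $N\ge2$. The case $N=1$ covers statistical queries on pooled records, and there $\mathcal E_1(\eta)=\eta/(1-\eta)$. Part (b) shows that the exponent of $1/\alpha$ in Proposition 1 cannot be improved.

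## 8 Conclusion

Knowing which records came from the same site changes what can be learned efficiently and privately. Small clients suffice to recover the true classifier under noise that defeats statistical query learning on the pooled data. For error $\alpha$, the number of records per client is about $1/\alpha$ for general rates and logarithmic in $1/\alpha$ for uniform binary flips. Two records suffice for uniform flips among three or more classes.

Several questions remain. For $K\ge3$, our model does not let the rate of a false label depend on the true class. Our two-record method has cost exponential in $K$, and we do not settle whether one record suffices in that case. The lower bounds do not cover non-private algorithms outside the statistical query model.

## Appendix A: Proofs

In A.2–A.4 we fix a client, $M$ and $\theta$, and drop the index $g$. Write $e=e_g(M,\theta)$, $k_n=k(x_n)$ and $s_n^\star=M^\star x_n+\theta$. Then
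$$
\gamma\le s^\star_{n,k_n}-s^\star_{n,j}\le3\quad(j\ne k_n),\qquad \langle M^\star-M,\,ux_n^\top\rangle_F=\langle s_n^\star-s_n,\,u\rangle\quad(u\in\mathbb R^K). \tag{8}
$$

### A.1 Proof of Lemma 1

Let $\ell(x,y)=\Pr_\theta[h_{M,\theta}(x)\ne y]$. Given the other offsets, class $y$ wins when $\theta_y$ exceeds $\max_{j\ne y}((Mx)_j+\theta_j)-(Mx)_y$, apart from ties of probability zero. This threshold is $2$-Lipschitz in $x$, and $\theta_y$ has density at most $1/\gamma$. Hence $\ell$ is $(2/\gamma)$-Lipschitz in $x$.

Since $0\le\ell\le1$, it is $\max\{2/\gamma,1/\kappa\}$-Lipschitz for the transportation cost. Integrating over couplings proves the claim. ∎

### A.2 Proof of Proposition 1

Let $u_n=\sum_j(\mathbf 1\{y_n=j\}-\widehat b_{nj})(v_j-v_{h_n})$. The clipping ensures $\sum_j\widehat b_{nj}\le1-\beta_0/2$. Thus
$$
u_n=v_{y_n}-\Big[\sum_j\widehat b_{nj}v_j+\Big(1-\sum_j\widehat b_{nj}\Big)v_{h_n}\Big]
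$$
is a difference of probability vectors, and $\|u_n\|_2\le\sqrt2$. This gives the norm bound.

Now condition on the features, which determine $I$ and the groups. Since $a_0\le a_{nj}<4$, there are at most $K\lceil\log_2(4/a_0)\rceil$ groups. Each discarding step empties one of them and removes fewer than $m$ records. At most $\alpha N/2$ records are therefore discarded.

*Bias of the estimates.* By (2), the indicators $\mathbf 1\{y_i=j\}$ can be coupled to dominate independent Bernoulli$(b_j)$ variables. Let $Y$ be the weighted average of those variables over $I_{nj}$, with weights proportional to $a_{ij}$. Each normalized weight is at most $2/m$, so their squares sum to at most $2/m$. Put $\bar\eta=\eta+\beta_0/(2K)$. Hoeffding's inequality gives
$$
\mathbb E\,\widehat b_{nj}\ge\mathbb E\min\{Y,\bar\eta\}\ge b_j-\Pr[Y>\bar\eta]\ge b_j-\exp\Big(-\frac{m\beta_0^2}{4K^2}\Big)\ge b_j-\frac{a_0}{3K}.
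$$

*True scores.* Substituting (2) and rearranging gives
$$
\mathbb Eu_n=\sum_j(\mathbb E\widehat b_{nj}-b_j)(v_{k_n}-v_j)+\Big(1-\sum_j\mathbb E\widehat b_{nj}\Big)(v_{k_n}-v_{h_n}).
$$
By (8) and the bias bound,
$$
\langle s_n^\star,\mathbb Eu_n\rangle\ge-a_0+\frac{\beta_0\gamma}{2}\mathbf 1\{h_n\ne k_n\}.
$$

*Current scores.* On each group for class $j$, the estimate $\widehat b_{nj}$ is constant and at most the weighted label frequency. The sum of $a_{nj}(\mathbf 1\{y_n=j\}-\widehat b_{nj})$ over the group is therefore nonnegative. For every realization of the labels,
$$
-\sum_{n\in I}\langle s_n,u_n\rangle=\sum_{n\in I}\sum_j(a_{nj}-a_0)\big(\mathbf 1\{y_n=j\}-\widehat b_{nj}\big)\ge-a_0|I|.
$$

Adding the two estimates and using $4a_0/(\beta_0\gamma)=\alpha/2$, we obtain
$$
\mathbb E\big[\langle M^\star-M,U\rangle_F\mid x_1,\dots,x_N\big]\ge\frac1N\sum_{n\in I}\mathbf 1\{h_n\ne k_n\}-\frac\alpha2\ge\frac1N\sum_{n=1}^N\mathbf 1\{h_n\ne k_n\}-\alpha.
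$$
Averaging over the features proves (3). ∎

### A.3 Proof of Proposition 2

Let $W$ be the bracket in (5). At most two of the $q_j$ are nonzero, so $\|W\|_F\le18\sqrt2/\gamma+2\sqrt2\le30/\gamma$. This gives the norm bound.

Condition on $x_1,x_2$ with $\|s_1-s_2\|_\infty\le\gamma/2$. The labels are independent and the entries of $b$ are equal. Hence $\mathbb E[v_{y_1}-v_{y_2}]=\beta(v_{k_1}-v_{k_2})$ and
$$
\mathbb Eq_j=\beta^2\big(\mathbf 1\{k_1=j\}-\mathbf 1\{k_1=j+1\}\big)\big(\mathbf 1\{k_2=j\}-\mathbf 1\{k_2=j+2\}\big).
$$

Suppose $k_1=k_2$. The first term of $W$ has mean zero. Since $j$, $j+1$ and $j+2$ are distinct modulo $K$, we have $\mathbb Eq_j=\beta^2\mathbf 1\{j=k_1\}$. Therefore
$$
\langle M^\star-M,\mathbb EW\rangle_F=\beta^2\langle s_1^\star-s_1,v_{k_1}-v_{h_1}\rangle\ge\beta^2\gamma\,\mathbf 1\{h_1\ne k_1\}.
$$

Suppose $k_1\ne k_2$. The first term contributes
$$
\frac{9\beta}{\gamma}\big\langle v_{k_1}-v_{k_2},\,(s_1^\star-s_2^\star)-(s_1-s_2)\big\rangle\ge\frac{9\beta}{\gamma}(2\gamma-\gamma)=9\beta.
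$$
The second contributes at least $-8\beta^2$, because $\sum_j|\mathbb Eq_j|\le2\beta^2$ and $\|s_1^\star-s_1\|_\infty\le2$. The total is at least $\beta\ge\beta^2\gamma$.

Combining the cases gives
$$
\mathbb E\langle M^\star-M,U\rangle_F\ge\frac H\alpha\Pr\big[\|s_1-s_2\|_\infty\le\gamma/2,\ h_1\ne k_1\big].
$$
Partition $[-1,1]^K$ into $H$ cubes of side at most $\gamma/2$. Let $p_i$ be the probability that $x$ is misclassified and $Mx$ lies in cube $i$. By independence and Cauchy–Schwarz, the last probability is at least $\sum_ip_i^2\ge e^2/H$. Finally, $e^2/\alpha\ge e-\alpha$. ∎

### A.4 Proof of Proposition 3

Write $\mathcal E=\mathcal E_N(\eta)$. By the Chebyshev recurrence, the absolute values of the coefficients of $R$ sum to at most $(6/\eta)^N$. Hence $|R'|\le L$ on $[-1,1]$ and $|\widetilde R|\le L$ on $\{\pm1\}^N$. It follows that $\|U\|_F\le\sqrt2(2\Lambda+L)/\gamma\le25L/(\beta_0\gamma^2)$.

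The map $c\mapsto(1-\eta-c)/\eta$ sends $[\beta_0,1]$ onto $[-1,1]$. It sends $[-1,-\beta_0]$ into $[2/\eta-3,\infty)$, where $\mathcal T_N$ is increasing. Thus
$$
0\le R(\beta)\le\mathcal E,\qquad R(-\beta)\le\mathcal E-1\le0. \tag{9}
$$

The variables $z_n$ are independent with mean $c=\beta(1-2e)$. Put $W=\Lambda(z_1-z_2)+\widetilde R(z_1,\dots,z_N)$, so that $\mathbb EW=R(c)$. Let $\rho=k_1h_1\in\{\pm1\}$. Since $\mathbb E[z_1\mid x_1]=\rho\beta$ and $\widetilde R$ is symmetric and multilinear,
$$
\mathbb E[W\mid x_1]=\Lambda(\rho\beta-c)+R(c)+(\rho\beta-c)R'(c)/N.
$$
Set $\Gamma=\rho\,\mathbb E[W\mid x_1]$. We have $\rho(\rho\beta-c)=|\rho\beta-c|$ because $|c|\le\beta$. Using (9) and $|R'|\le L$,
$$
\Gamma\ge(\Lambda-2L)|\rho\beta-c|+\rho R(\rho\beta)\ge(\Lambda-2L)|\rho\beta-c|\ge0. \tag{10}
$$

Let $\Delta=|s_{1,1}-s_{1,2}|\le3$. By (8) and (10),
$$
\mathbb E\big[\langle M^\star-M,U\rangle_F\mid x_1\big]\ge\Gamma\,\frac{\gamma-\rho\Delta}{\Delta+\gamma}\ge-\rho\Gamma+\frac\gamma2\,\Gamma\,\mathbf 1\{\rho=1\}.
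$$
Here $\mathbb E[\rho\Gamma]=R(c)$. The event $\rho=1$ has probability $1-e$, and on it $|\rho\beta-c|=2\beta e$. Taking expectations and using the definition of $\Lambda$,
$$
\mathbb E\langle M^\star-M,U\rangle_F\ge-R(c)+(4L+2)\,e(1-e). \tag{11}
$$

The function $\varphi(u)=-R(\beta(1-2u))-u+\mathcal E$ is $(2L+1)$-Lipschitz on $[0,1]$. By (9), it is nonnegative at both endpoints. Hence
$$
\varphi(e)\ge-(2L+1)\min\{e,1-e\}\ge-(4L+2)\,e(1-e).
$$
So the right side of (11) is at least $e-\mathcal E$. ∎

### A.5 Proof of Theorem 2

Projection onto the convex set $\mathcal M$ does not increase the distance to $M^\star$. Therefore
$$
2\nu\langle M^\star-M^{(t)},\overline U^{(t)}\rangle_F\le\|M^\star-M^{(t)}\|_F^2-\|M^\star-M^{(t+1)}\|_F^2+\nu^2\|\overline U^{(t)}\|_F^2.
$$
Cohort $t$ is independent of $M^{(t)}$. By (3), the inner product has conditional mean at least $\operatorname{err}(M^{(t)})-F$. Also $\mathbb E\|\overline U^{(t)}\|_F^2\le V^2$ and $\|M^\star\|_F^2\le K$. Summing over $t$ gives
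$$
\mathbb E\operatorname{err}(\widehat M)-F\le\frac{K}{2\nu T}+\frac{\nu V^2}{2}=V\sqrt{K/T}.
$$
Substituting $\sigma$ and applying Lemma 1 yields (7). Propositions 1–3 give the table. ∎

### A.6 Proof of Theorem 3

The construction combines several known devices. We hide a minority class behind a noisy tail, as in Diakonikolas and Kane (2022) and Nasser and Tiegel (2022). We represent parity on typical inputs by a low-degree polynomial (Aspnes et al., 1994; Daniely, 2016) and conceal the relevant bits with a pattern matrix (Sherstov, 2011). Chebyshev moment matching is familiar from Wu and Yang (2019), and the link between local privacy and statistical queries is due to Kasiviswanathan et al. (2011).

Steps 1–5 prove (a), and Step 6 proves (b). Write $\mathcal E=\mathcal E_N(\eta)$ and fix $0<a<\min\{1/2,\mathcal E\}$.

**Step 1: two explanations of the same labels.** Let $c_j=1-\eta-\eta\cos(j\pi/N)$ for $0\le j\le N$. These points increase from $\beta_0$ to $1$. Lagrange interpolation gives weights $\lambda_j$ with
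$$
f(-\beta_0)=\sum_j\lambda_jf(c_j)
$$
for every polynomial $f$ of degree at most $N$. Since $-\beta_0<c_0$, the sign of $\lambda_j$ is $(-1)^j$.

Taking $f=1$ gives $\sum_j\lambda_j=1$. Taking $f(u)=\mathcal T_N((1-\eta-u)/\eta)$ gives $\sum_j|\lambda_j|=\mathcal T_N(2/\eta-3)$. The positive weights therefore sum to $1/\mathcal E$. Moving the negative weights to the left and normalizing, we obtain probability measures $\mu_0,\mu_1$ on $[\beta_0,1]$ such that
$$
\mu_0\quad\text{and}\quad(1-\mathcal E)\mu_1+\mathcal E\,\delta_{-\beta_0} \tag{12}
$$
have the same moments up to order $N$. Here $\delta_u$ denotes the point mass at $u$.

Draw $u$ from either measure in (12), and then draw $N$ independent signs with mean $u$. The resulting signs have the same law in both cases, because each outcome has probability polynomial in $u$ of degree at most $N$.

**Step 2: a low-degree target.** Let $z$ be uniform on $J\ge2$ blocks of $n$ signs, and let $\chi(z)$ be the product of all signs. Let $w_l$ count the negative signs in block $l$. Let $I$ be the set of integers within $n^{2/3}$ of $n/2$, and put $o_l=\mathbf 1\{w_l\notin I\}$. Call $z$ *typical* if all $o_l$ vanish. By Hoeffding's inequality, $z$ is atypical with probability $\zeta\le2J\exp(-2n^{1/3})$.

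Let $p_0$ interpolate $(-1)^i$ on $I$, and set
$$
p(z)=\prod_{l=1}^Jp_0(w_l)+A\sum_{l=1}^J\prod_{i\in I}(w_l-i)^2.
$$
On typical inputs $p=\chi$. For a large enough constant $A$, we have $p\ge1$ on all other inputs. Its degree is at most $D=J|I|\le3Jn^{2/3}$. Also define
$$
\psi(z)=\chi(z)\,\frac{\prod_l(1-o_l)-\prod_l(\frac12-o_l)}{1-2^{-J}}.
$$
Then $\psi=\chi$ on typical inputs, and $|\psi|=1/(2^J-1)$ elsewhere. The term $\prod_lo_l$ cancels in the numerator. Every remaining term of $\psi$ is the full parity of some block times a function of the other blocks. Thus $\psi$ has no Fourier coefficient of degree below $n$.

Choose $J$ so large that, on atypical inputs,
$$
\frac{a(1-\psi)}{(1-a)(1+\psi)}\le\frac{\mathcal E}{1-\mathcal E}. \tag{13}
$$
Then choose $n$ so large that $n>6CD$ and $\zeta$ is as small as desired. These parameters stay fixed as $d\to\infty$ below.

**Step 3: the populations.** Let $Z$ be a $Jn\times d$ table of signs. A hidden index $\omega\in[d]^{Jn}$ selects one entry from each row, giving $z=Z_\omega$. Let $x(Z)$ list all multilinear monomials in $Z$ of degree at most $D$, divided by the square root of their number $P=O(d^D)$.

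There is a unit vector $w$ with $w^\top x(Z)=\gamma\,p(Z_\omega)$, where $\gamma=(P\,\mathbb Ep^2)^{-1/2}$. The rows $w$ and $-w$ satisfy Assumption 1 with true class $\operatorname{sign}p$. Moreover, $P/\gamma=O(d^{3D/2})$.

Each client has a single feature vector $x(Z)$, and its $N$ labels are independent with mean $u$. Draw $(Z,u)$ from
$$
\operatorname{Unif}(dZ)\,\big[(1-a)(1+\psi(Z_\omega))\,\mu_1+a(1-\psi(Z_\omega))\,\delta_{-\beta_0}\big](du). \tag{14}
$$
This is a probability measure because $|\psi|\le1$ and $\mathbb E\psi=0$.

On typical inputs, $u$ has the sign of $p$ and $|u|\ge\beta_0$, as uniform noise requires. On atypical inputs, (13) shows that the bracket is a nonnegative combination of $\mu_1$ and the second measure in (12). Replacing that measure by $\mu_0$ makes $u\ge\beta_0$ without changing the law of the dataset.

Hence the dataset law $\mathcal D_\omega$ given by (14) comes from an admissible population. Let $\mathcal D_0$ be the law obtained by replacing $\psi$ with zero in (14). It does not depend on $\omega$, and $\mathcal D_\omega\le2\mathcal D_0$.

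**Step 4: fixed tests and classifiers fail.** Let $\omega$ be uniform and $|\phi(Z)|\le1$. For a set $E$ of rows, let $E_\omega$ be the entries selected in those rows. Cauchy–Schwarz and Parseval's identity give
$$
\mathbb E_\omega\big(\mathbb E_Z[\psi(Z_\omega)\phi(Z)]\big)^2\le\sum_{|E|\ge n}\mathbb E_\omega\,\widehat\phi(E_\omega)^2\le d^{-n}. \tag{15}
$$
The last step holds because a given set of entries arises from at most one $E$, and does so with probability $d^{-|E|}$. Integrating out the labels in (14), we find that every $[-1,1]$-valued function $f$ of a dataset satisfies
$$
\mathbb E_\omega\big|\mathbb E_{\mathcal D_\omega}f-\mathbb E_{\mathcal D_0}f\big|\le d^{-n/2}. \tag{16}
$$

Now let $h$ be a classifier chosen independently of $\omega$. On typical inputs, its error density with respect to uniform $Z$ is
$$
(1-a)(1+\psi)\mathbf 1\{h\ne+1\}+a(1-\psi)\mathbf 1\{h\ne-1\}.
$$
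This expression is at most $2$ everywhere. Its terms not involving $\psi$ sum to at least $a$. By (15), the error of $h$ averaged over $\omega$ is at least
$$
a-2\zeta-d^{-n/2}. \tag{17}
$$

**Step 5: adaptive learners fail.** Let $Q\to\infty$ with $Q\le(P/\gamma)^C$. Since $n>6CD$, we have $Q^2d^{-n/2}\to0$. We show that the learner's output under $\mathcal D_\omega$ is within $o(1)$ in total variation, on average over $\omega$, of its output under $\mathcal D_0$.

For a statistical query algorithm, answer with the $\mathcal D_0$-mean whenever that answer is valid. The queries generated by these answers do not depend on $\omega$. By (16), Markov's inequality and a union bound, all answers are valid with probability at least $1-2Q^2d^{-n/2}$. This holds even at tolerance $1/(2Q)$.

For a private protocol, group privacy gives parameters $(N,\delta')$ for replacing one whole dataset, where $\delta'=Ne^NQ^{-2}$. Datasets range over a finite set here, so we may work with densities. The likelihood of a transcript $\tau$ factors as $L_0(\tau)\prod_gL_g(\tau,S_g)$, because each message depends only on its sender's data and randomness and on earlier messages. Put
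$$
f_g(\tau,S)=\frac{L_g(\tau,S)}{\mathbb E_{S'\sim\mathcal D_0}L_g(\tau,S')},\qquad r_g(\tau)=\mathbb E_{S\sim\mathcal D_\omega}f_g(\tau,S).
$$
The likelihood ratio between the two transcript laws is $\prod_gr_g$. With $\tau$ drawn under $\mathcal D_0$, their total variation distance is
$$
\mathbb E_\tau\Big(1-\prod_gr_g\Big)_+\le\sum_g\mathbb E_\tau(1-r_g)_+.
$$
Since $\mathbb E_{\mathcal D_0}f_g=1$,
$$
(1-r_g)_+\le\mathbb E_{\mathcal D_0}(f_g-e^N)_++\big|(\mathbb E_{\mathcal D_0}-\mathbb E_{\mathcal D_\omega})\min\{f_g,e^N\}\big|.
$$

Under $\mathcal D_0$, the function $f_g(\cdot,S)$ is the density of the transcript law given $S_g=S$ relative to the unconditional law. Apply group privacy to the event $\{f_g(\cdot,S)>e^N\}$ and average over the replacement dataset. This bounds the mean of the first term by $\delta'$. The transcript drawn under $\mathcal D_0$ is independent of $\omega$, so (16) bounds the mean of the second term by $e^Nd^{-n/2}$. The average distance is therefore at most $Q(\delta'+e^Nd^{-n/2})=o(1)$.

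By (17), either kind of learner has expected error at least $a-2\zeta-o(1)$ for some $\omega$. Taking $a$ close to $\min\{1/2,\mathcal E\}$ and $\zeta$ small proves (a).

**Step 6: general noise.** Choose an integer $N_0\ge1$ with $c(N_0+1)/2\ge C+1$. Use Steps 1–5 with $N_0$ records, exponent $2C$, and $2\zeta<a/2$. Call this the *core* instance. Every core client whose true class is negative has flip rate exactly $\eta$.

Add one coordinate, and let $x_0$ be its unit vector. Use the rows $\pm(w,-1)/\sqrt2$ for the first two classes and zero rows for any others. Then $x_0$ is negative, and Assumption 1 holds with margin parameter $\gamma/4$. Put
$$
N=\lceil4(P+1)/\gamma\rceil,\qquad \pi=N^{-1-c/2},\qquad Q=N^C.
$$
For large $d$, we have $Q\le(P/\gamma)^{2C}$.

A new client gives mass $\pi$ to the point of a core client and mass $1-\pi$ to $x_0$. It flips negative labels at rate $\eta$, flips positive labels at the core client's rate, and never reports another class. This satisfies Assumption 2, and the labels of $x_0$ are independent of the core client.

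We can simulate the new dataset from a core dataset. Choose each of the $N$ positions independently with probability $\pi$. Fill up to $N_0$ chosen positions with the core records, and fill all other positions with independently labeled copies of $x_0$. The simulation fails only if more than $N_0$ positions are chosen, which has probability at most
$$
(N\pi)^{N_0+1}\le N^{-C-1}.
$$

Changing a core dataset changes at most $N_0$ simulated records. A private protocol of size $Q$ thus becomes a core protocol with the group privacy used in Step 5, and its output law changes by at most $1/N$ in total variation. The mean of a statistical query changes by at most $2N^{-C-1}\le1/(2Q)$, so core answers of tolerance $1/(2Q)$ suffice.

By Step 5, for some $\omega$ the expected error on the core points is at least $a/2-o(1)$. These points carry mass $\pi$. The expected total error is therefore at least $\pi(a/2-o(1))\ge N^{-1-c}$ for large $N$, which proves (b). ∎
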